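\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Joint Elicitability and Local Robustness\\ of Smooth Two-Step Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected shortfall can be estimated in two steps, the first of which fits a quantile. The pair has a strictly consistent joint loss function, and the second step is locally robust to errors in the first. We show that the two properties are equivalent in a general class of problems. The first step is a vector that minimizes a loss, and the second is a scalar that solves a moment equation. The expected moment functions must be smooth and satisfy richness and nondegeneracy conditions, but the joint loss need only be measurable and integrable. Near a given value of the functional, a joint loss exists if and only if the second step has a Neyman-orthogonal moment function after a smooth relabeling. This holds outside a nowhere dense set of values, and at every value that satisfies a rank condition. Under that condition the equivalence is global when the first step is scalar and the second is the mean of a pseudo-outcome. We describe the functionals that can be paired with a quantile or a mean, and show that without a joint loss no test is protected against first-order errors in the first step. Examples without a joint loss include the median with the median absolute deviation, and the mean with the semivariance.
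\end{abstract}

\section{Introduction}\label{sec:intro}

Value-at-Risk (VaR) and Expected Shortfall (ES) are the two standard measures of tail risk. VaR is a quantile and minimizes an expected loss. ES does not \citep{gneiting2011}, but \cite{fissler2016} showed that the pair is jointly elicitable: it is the unique minimizer of an expected loss in two variables. Their losses allow forecasts of ES to be ranked, and they underlie the joint regression of \cite{dimitriadis2019}.

\cite{peng2022} replaced the joint minimization by two steps and built a score test on the result. They fit the quantile first and then minimize the joint loss over the ES coefficients alone. Their analysis rests on one calculation: the mixed derivative of the expected joint loss vanishes at the true quantile. The second step is therefore locally robust, or Neyman-orthogonal, in the sense of \cite{chernozhukov2022}. Its limit does not involve the conditional density, and the first step may converge slowly. The same orthogonality is used by \cite{barendse2020} and \cite{he2023}. In \cite{peng2022} it is derived from the joint loss, which suggests asking whether a joint loss always forces local robustness, and whether local robustness always produces a joint loss.

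The question matters because many quantities are defined in two steps. Measures of dispersion need a center, poverty rates need a median, and systemic risk measures need the VaR of a reference position. \cite{emmer2015} call such quantities conditionally elicitable, and \cite{fissler2016} asked whether conditional elicitability always leads to joint elicitability. Positive answers are known for minimal expected losses, or Bayes risks \citep{frongillo2021}, for range VaR \citep{fissler2021}, and for tail risk measures with an elicitable generator that satisfies a monotonicity condition \citep{flww2024}. \cite{fisslerhoga2024} gave negative answers for conditional VaR (CoVaR) and marginal expected shortfall, under regularity conditions on the loss. Characterizations are available within particular families of risk measures \citep{wangwei2020,embrechts2021}. To our knowledge, no general criterion separates the positive cases from the negative ones.

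In this paper we show that local robustness is that criterion. We treat smooth functionals with any finite number of first-step parameters and a scalar second step. The equivalence is local in the value of the functional and allows the second step to be relabeled by a function of both steps. It holds outside a nowhere dense set of values, and everywhere under a rank condition. For a scalar first step and a pseudo-outcome second step, which is the setting of ES, we also obtain a global equivalence. The criterion can be checked by differentiating one moment function.

Our starting point is the principle of \cite{osband1985} and \cite{fissler2016} that the gradient of a consistent loss is a matrix multiple of the moment function. Symmetry of the Hessian then restricts that matrix, which is also how \cite{fisslerhoga2024} obtain their negative results. We add two ingredients. We prove the principle for generalized derivatives, so that no smoothness of the loss is needed. We then show that the directions in which the second step must be insensitive can be integrated to a smooth relabeling, even when the loss is discontinuous.

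Section \ref{sec:criterion} states the criterion and its consequences for loss functions and for tests. Section \ref{sec:examples} applies it to examples, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs of the theorems.

\section{Proposed Criterion}\label{sec:criterion}

\subsection{Two-step model}

Let $\F$ be a convex class of distributions of an observation $Y$, and let $T=(T_1,T_2):\F\to\R^k\times\R$. We write $u=(q,e)$ for a value of $T$ and $\F_u=\{F\in\F:T(F)=u\}$. A bar denotes expectation, as in $\bar h(u,F)=E_Fh(Y,u)$, a prime denotes transposition, and smooth means infinitely differentiable. On an open set $\Theta\subset\R^{k+1}$, the two steps are described by moment functions $V_1(y,q)\in\R^k$ and $V_2(y,q,e)\in\R$. For the $\tau$th quantile and the lower-tail ES,
\begin{equation}\label{eq:es}
V_1=I(y\le q)-\tau,\qquad V_2=e-q+\tau^{-1}(q-y)I(y\le q).
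\end{equation}
Put $V=(V_1',V_2)'$. The Jacobian of $\bar V(u,F)$ has the blocks
$$
A=\partial\bar V_1/\partial q',\qquad C=\partial\bar V_2/\partial q',\qquad D=\partial\bar V_2/\partial e .
$$

A loss on a set $U$ is a measurable function $\rho(y,u)$, $u\in U$, that is integrable in $y$ under every $F\in\F$. It is \emph{strictly consistent} if $T(F)$ is the unique minimizer of $\bar\rho(\cdot,F)$ over $U$ whenever $T(F)\in U$. We call $T$ \emph{jointly elicitable near} $u_0$ if some neighborhood of $u_0$ carries such a loss. This localizes only the value of the functional; the loss must work for all distributions with those values. A strictly consistent loss for the whole class gives joint elicitability near every point of $\Theta$.

A \emph{relabeling} near $u_0$ is a smooth function $t=g(q,e)$ with $\partial_eg>0$. It replaces $T_2$ by $T_2^g=g(T_1,T_2)$ and does not affect joint elicitability. A \emph{second-step moment function} is
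$$
W(y,q,t)=\lambda V_2(y,q,e)+\kappa'V_1(y,q),\qquad g(q,e)=t,
$$
where $\lambda>0$ and $\kappa\in\R^k$ are smooth functions of $(q,t)$. Up to equality of expectations, these are all the smooth moment functions that vanish at the truth with positive slope in $t$; see Lemma \ref{lem:rich}. We call $T$ \emph{locally robust near} $u_0$ if $g$ and $W$ can be chosen so that
$$
\nabla_q\bar W(q,t,F)=0\quad\text{at }(q,t)=(T_1(F),T_2^g(F))
$$
for all $F$ with $T(F)$ in a neighborhood of $u_0$. We may take $\lambda=1$ here. By the chain rule, the condition is then
\begin{equation}\label{eq:R}
C(u,F)+\kappa(u)'A(u,F)=D(u,F)\,c(u)'\quad\text{for all }F\in\F_u,\qquad c=\nabla_qg/\partial_eg .
\end{equation}
The point of \eqref{eq:R} is that $\kappa$ and $c$ do not depend on $F$. For \eqref{eq:es} it holds with $\kappa=c=0$.

\begin{remark}
Relabeling cannot be omitted. If $T_2$ is the sum of the quantile and the ES, then $T$ is jointly elicitable, but a first-step error passes directly into $T_2$. The label $t=e-q$ restores local robustness.
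\end{remark}

\subsection{Equivalence of the two properties}

We use the following assumptions.
\begin{enumerate}
\item[A1] $V$ is measurable. For every $F\in\F$, $E_F\|V(Y,u)\|$ is locally bounded and $\bar V(u,F)$ is smooth in $u\in\Theta$. For every $u\in\Theta$, we have $\bar V(u,F)=0$ if and only if $F\in\F_u$; $A$ is nonsingular and $D>0$ on $\F_u$; and the origin is an interior point of $\{\bar V(u,F):F\in\F\}$.
\item[A2] There is a loss $L(y,q)$ with $\nabla_q\bar L=\bar V_1$, and $\{q-T_1(F)\}'\bar V_1(q,F)>0$ for $q\ne T_1(F)$. This holds for all $F\in\F$ and all $q$ in the projection of $\Theta$.
\item[A3] If $k\ge2$, then for no $u\in\Theta$ is $\bar V_2(u,\cdot)$ a linear combination of the entries of $\bar V_1(q,\cdot)$ and $A(q,\cdot)$, as functions on $\F$.
\item[A4] At the point $u_0$, either (a) the only $(\kappa,c)\in\R^{2k}$ with $\kappa'A=Dc'$ throughout $\F_{u_0}$ is zero, or (b) for each $u$ near $u_0$, the matrix $A/D$ is constant on $\F_u$.
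\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that A1--A3 hold, and let $u_0\in\Theta$.
\begin{itemize}
\item[(i)] If $T$ is locally robust near $u_0$, then it is jointly elicitable near $u_0$.
\item[(ii)] If $T$ is jointly elicitable near $u_0$, then it is locally robust near every point of a dense open subset of a neighborhood of $u_0$.
\item[(iii)] If A4 also holds at $u_0$, then $T$ is jointly elicitable near $u_0$ if and only if it is locally robust near $u_0$.
\end{itemize}
\end{theorem}

The last part of A1 is the richness condition of \cite{fissler2016}. Smoothness concerns only expectations, so indicator functions are allowed; to rule out a joint loss on a large class, it suffices to apply (ii) to a smooth subclass. Assumption A2 covers first steps with a strictly convex expected loss. Assumption A3 is void for $k=1$. Otherwise it holds if each $\F_u$ contains a distribution that shares $T_1$ and $A$ with another distribution having a different $T_2$. Assumption A4 is the rank condition. When $D=1$, case (a) covers one or several quantiles whose densities vary within $\F_u$, and case (b) covers vectors of means. By (i) and (ii), even without A4 the two properties can differ only on a nowhere dense set.

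\subsection{Joint loss functions}

The next result gives the form of the second step and of the joint losses.

\begin{theorem}\label{thm:form}
Suppose that A1--A3 hold and that $T$ is locally robust near $u_0=(q_0,e_0)$. There are a relabeling $g$, an open ball $B\ni q_0$, an open interval $J\ni t_0=g(u_0)$, a second-step moment function $W$ and a constant $K>0$ with the following properties.
\begin{itemize}
\item[(i)] For a smooth bounded $k\times k$ matrix function $\alpha$ on $B\times J$,
\begin{equation}\label{eq:normal}
\nabla_q\bar W(q,t,F)=\alpha(q,t)\bar V_1(q,F)\qquad\text{for all }F\in\F .
\end{equation}
\item[(ii)] For each $t\in J$, the loss $L_t=KL+W(\cdot,\cdot,t)$ is strictly consistent for $T_1$ on $B$. If the relabeled value of $T(F)$ lies in $B\times J$, then $T_2^g(F)$ is the unique $t\in J$ for which $\min_{B}\bar L_t(\cdot,F)=\min_{B}K\bar L(\cdot,F)$.
\item[(iii)] The loss $KL(y,q)+\int_{t_0}^tW(y,q,s)\,ds$ is strictly consistent for $(T_1,T_2^g)$ on $B\times J$.
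\item[(iv)] Suppose that A4(a) holds at $u_0$. For every strictly consistent loss $\rho$ on $B\times J$ there are a positive Radon measure $\mu$ with full support in $J$ and a function $\ell$ such that, for each $F$ and almost every $(q,t)$,
\begin{equation}\label{eq:all}
\bar\rho(q,t,F)=\ell(q,F)+\int_{t_0}^t\bar W(q,s,F)\,\mu(ds).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) is a converse to the result of \cite{frongillo2021} that Bayes risks are jointly elicitable. Under A1--A4, every jointly elicitable second step is, locally and after relabeling, the root of a difference of Bayes risks of the first step. The loss in (iii) is modeled on those of \cite{fissler2016} and \cite{flww2024}. For \eqref{eq:es}, the choice $\mu=dG_2$ in \eqref{eq:all} gives the ES part of the Fissler--Ziegel loss.
\end{remark}

\begin{remark}
If $\rho$ in (iv) has a smooth expectation, then $\mu$ has a density $w$ and $\nabla_q\partial_t\bar\rho=w(t)\alpha\bar V_1$. This vanishes at $q=T_1(F)$. The identity that \cite{peng2022} found for ES therefore holds for every smooth joint loss of every such functional, once the second step carries the right label.
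\end{remark}

For the two most common first steps the criterion has a closed form.

\begin{corollary}\label{cor:explicit}
Suppose that A1--A3 hold and that A4 holds at $u_0$. In each case below, $T$ is jointly elicitable near $u_0$ if and only if, after a relabeling, some second-step moment function has the same expectations near $(q_0,g(u_0))$ as a function of the displayed form. Here $H$ is smooth and all terms are integrable.
\begin{itemize}
\item[(i)] For the quantile of a coordinate $Y_1$, with $V_1=I(y_1\le q)-\tau$, the form is
$$
\gamma(y,t)+\{H(y_1,t)-H(q,t)\}I(y_1\le q)+\tau H(q,t).
$$
Thus $T_2^g$ solves $E\gamma(Y,t)+E\{H(Y_1,t)I(Y_1\le T_1)\}=0$.
\item[(ii)] For a vector of means, with $V_1=q-m(y)$, the form is
$$
\gamma(y,t)+\nabla_qH(q,t)'\{q-m(y)\}-H(q,t).
$$
Thus $T_2^g$ solves $E\gamma(Y,t)=H\{Em(Y),t\}$.
\end{itemize}
\end{corollary}

In (i), the truncated term may involve only the variable whose quantile is taken. ES has this form, and marginal expected shortfall does not.

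When the second step is the mean of a pseudo-outcome, as in \eqref{eq:es}, no localization is needed.

\begin{theorem}\label{thm:global}
Let $k=1$, $V_2=e-\varphi(y,q)$ and $T_2(F)=E_F\varphi\{Y,T_1(F)\}$. Suppose that $T_1(\F)$ is an open interval $\mathcal I$ that equals the projection of $\Theta$, that A1 and A2 hold, and that A4 holds at every point of $\Theta$. Then $T$ has a strictly consistent loss on a set containing $T(\F)$ if and only if there are smooth functions $\lambda>0$, $\delta$ and $\kappa$ on $\mathcal I$ such that
$$
\psi(y,q)=\lambda(q)\varphi(y,q)+\delta(q)+\kappa(q)V_1(y,q)
$$
satisfies $\partial_q\bar\psi(q,F)=0$ at $q=T_1(F)$ for every $F\in\F$. In that case $\partial_q\bar\psi=\alpha(q)\bar V_1$ for a smooth $\alpha$. With $t=\lambda(q)e+\delta(q)$ and any $q_0\in\mathcal I$, a strictly consistent loss on $\mathcal I\times\R$ is
\begin{equation}\label{eq:globalloss}
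\int_{q_0}^qw(s)V_1(y,s)\,ds+G_2(t)\{t-\psi(y,q)\}-\mathcal G_2(t),
\end{equation}
where $w>|\alpha|$ is continuous, $G_2$ is smooth with positive derivative and $|G_2|\le1$, and $\mathcal G_2$ is an antiderivative of $G_2$.
\end{theorem}

\subsection{Score test}

We now turn to regression. Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ with bounded $X\in\R^p$, and let $F_x\in\F$ be the conditional law of $Y$. Consider the model
$$
T_1(F_x)=q_*(x),\qquad T_2^g(F_x)=x'\theta_0,
$$
where the function $q_*$ is unrestricted. For a first-step fit $\hat q$, define
$$
S_n(\theta,\hat q)=n^{-1/2}\sum_{i=1}^nX_iW\{Y_i,\hat q(X_i),X_i'\theta\},\qquad
\hat\Sigma_n=n^{-1}\sum_{i=1}^nX_iX_i'W^2\{Y_i,\hat q(X_i),X_i'\theta_0\}.
$$
Neither quantity involves $A$ or $C$. Part (i) below is the usual consequence of orthogonality, and part (ii) is its converse.

\begin{theorem}\label{thm:test}
Suppose that A1--A3 hold.
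\begin{itemize}
\item[(i)] Let $T$ be jointly elicitable near $u_0$, let A4 hold there, and take $g,W,B,J$ from Theorem \ref{thm:form}. Suppose that $q_*$ and $\hat q$ take values in $B$, that $X'\theta_0\in J$, that $\hat q$ is computed from an independent sample, and that $\int\|\hat q-q_*\|^2dP_X=o_p(n^{-1/2})$. Suppose also that, for a constant $N$ and all $x$, $q,\tilde q\in B$ and $t\in J$,
$$
\|A(q,F_x)\|\le N,\qquad E_{F_x}\{W(Y,q,t)-W(Y,\tilde q,t)\}^2\le N\|q-\tilde q\| .
$$
Then $S_n(\theta_n,\hat q)-S_n(\theta_n,q_*)=o_p(1)$ for every nonrandom sequence with $X'\theta_n\in J$. If $E[XX'W^2\{Y,q_*(X),X'\theta_0\}]$ is finite and nonsingular, then
$$
S_n(\theta_0,\hat q)'\hat\Sigma_n^{-1}S_n(\theta_0,\hat q)\overset{d}{\to}\chi^2_p .
$$
\item[(ii)] Let $T$ fail to be jointly elicitable near $u_0$, and let $g$ be any relabeling. Arbitrarily close to $(q_0,g(u_0))$ there is a point $(q_1,t_1)$, together with a constant $c_0>0$ and the convex hull $\F_0$ of finitely many members of $\F$, with the following property. Let $\mathcal P_\epsilon(t)$ consist of the laws under which $X$ is uniform on $[0,1]$ and
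$$
F_x\in\F_0,\qquad T_2^g(F_x)=t,\qquad\|T_1(F_x)-q_1\|\le\epsilon\qquad\text{for all }x .
$$
For every small $\epsilon$ there is $t_\epsilon$ with $|t_\epsilon-t_1|\ge c_0\epsilon$ such that, for every $n$, the worst-case type I and type II errors of any test of $\mathcal P_\epsilon(t_1)$ against $\mathcal P_\epsilon(t_\epsilon)$ sum to at least one.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that the first step is known to within $\epsilon_n$, where $n^{-1/2}\ll\epsilon_n\ll n^{-1/4}$. With a joint loss, the score behaves as if the first step were known. Without one, no test can separate values of order $\epsilon_n$ apart, even when the second-step model has only an intercept. Part (ii) uses no information about the first step beyond its accuracy, as in \cite{balakrishnan2023}. Its proof uses a standard device, a random mixture over small cells; see \cite{robins1997}.
\end{remark}

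\section{Examples}\label{sec:examples}

\subsection{Pairs without a joint loss}

Let $\F$ be the finite mixtures of nondegenerate normal distributions on $\R$ or $\R^2$, and let $f$ denote the density. Expected moment functions are then smooth. Shrinking a normal distribution to a point shows that the closure of the convex set $\{\bar V(u,F):F\in\F\}$ contains $V(y,u)$ at each continuity point $y$. In every scenario below, the origin is interior to the convex hull of these values, and A1 follows. The absolute, check and squared losses give A2.

If \eqref{eq:R} holds at $u$, then Lemma \ref{lem:rich} gives constants $a_1,a_2$ such that, for $k=1$,
\begin{equation}\label{eq:check}
C+\kappa A-cD=a_1\bar V_1+a_2\bar V_2\quad\text{on all of }\F .
\end{equation}
The right side stays bounded as a normal distribution shrinks to a point. We show that \eqref{eq:check} fails at every $u$. By Theorem \ref{thm:main}(ii), none of these pairs has a strictly consistent loss, even near a single value.

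\begin{itemize}
\item \textit{Scenario 1: median and median absolute deviation.} Here $V_2=I(|y-q|\le e)-1/2$ with $e>0$. We have $A=f(q)$, $C=f(q+e)-f(q-e)$ and $D=f(q+e)+f(q-e)$. Shrinking to $q+e$ gives $c=1$, while shrinking to $q-e$ gives $c=-1$.

\item \textit{Scenario 2: median and at-risk-of-poverty rate.} Here $V_2=e-I(y\le0.6q)$ with $q>0$ and $0<e<1/2$. As $F$ shrinks to $0.6q$, the term $C=-0.6f(0.6q)$ diverges while $A$ and $D$ stay bounded.

\item \textit{Scenario 3: mean and lower semivariance.} Here $V_1=q-y$, $V_2=e-(q-y)_+^2$ with $e>0$, and $A=D=1$. Equation \eqref{eq:check} would make $(q-y)_+$ a linear combination of $1$, $y$ and $(q-y)_+^2$, which it is not. The mean absolute deviation about the mean fails as well, because $\operatorname{sign}(q-y)$ is not a linear combination of $1$, $y$ and $|q-y|$.

\item \textit{Scenario 4: VaR of $Y_1$ and a systemic risk measure of $Y_2$.} Let $F$ be an isotropic normal distribution shrinking to $(q,y_2)$, so that $A\to\infty$. For marginal expected shortfall, $V_2=(1-\tau)e-y_2I(y_1>q)$. Then $C=y_2A$, and \eqref{eq:check} gives $\kappa=-y_2$ for every $y_2$. For CoVaR at level $a\in(0,1)$, $V_2=I(y_1>q,y_2\le e)-a(1-\tau)$. The same limit gives $\kappa=I(y_2\le e)$ for every $y_2\ne e$. Both are impossible.
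\end{itemize}

The pairs in Scenario 4 are those of \cite{fisslerhoga2024}; the conclusion here covers all measurable losses. We have not found Scenarios 1--3 in the literature.

\subsection{An obstruction from integrability}

For $k\ge2$, solving \eqref{eq:R} at each $u$ is not enough, because $c$ must come from a relabeling. Consider two medians that are shrunk toward each other, and the absolute error of the first:
$$
L=\tfrac12|y_1-q_1|+\tfrac12|y_2-q_2|+\tfrac12(q_1-q_2)^2,\qquad V_2=e-\tfrac12|y_1-q_1| .
$$
Take $\Theta=\{|q_1-q_2|<1/2,\ e>0\}$ and the bivariate class above. Assumptions A1 and A2 hold as before. The matrix $A$ is $\operatorname{diag}\{f_1(q_1),f_2(q_2)\}$ plus a constant matrix, where $f_j$ is the marginal density. Shrinking to a point with exactly one $y_j=q_j$ gives A4(a). Shrinking to points with $y_j\ne q_j$ gives A3, since the limits of $\bar V_1$ and $A$ are constant on quadrants and $V_2$ is not.

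On $\F_u$ we have $C=(q_1-q_2,0)$ and $D=1$. So \eqref{eq:R} has the unique solution $\kappa=0$, $c=(q_1-q_2,0)'$. The form $\omega=de+(q_1-q_2)dq_1$ has $\omega\wedge d\omega\ne0$, so it is not a multiple of any $dg$. Hence there is no joint loss.

\subsection{A pair with a joint loss}

For positive incomes with smooth positive densities and finite means, let $t=E\{YI(Y\le T_1)\}/EY$ be the share of income below the $\tau$th quantile. This has the form in Corollary \ref{cor:explicit}(i), with $\gamma=ty$ and $H=-y$. Integrating the moment function in $t$ gives the loss
$$
\tfrac12t^2y+t\{(q-y)_+-\tau q\},\qquad t>0 .
$$
Minimizing first over $q$ and then over $t$ shows that it is strictly consistent for the quantile and the share.

\section{Conclusion}\label{sec:conclusion}

For smooth two-step functionals satisfying A1--A4, we showed that joint elicitability near a value is the same property as local robustness up to relabeling. The orthogonality behind the two-step ES estimator is therefore forced by the existence of a joint loss. Conversely, an orthogonal moment function can be integrated to a loss with which forecasts can be ranked.

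Three questions remain. We did not treat vector second steps. Outside the setting of Theorem \ref{thm:global}, our losses are local, and we do not claim that they can be joined into a global one. Finally, the criterion concerns the given first step, so a pair that fails it may still become elicitable when different or additional auxiliary functionals are reported.

\section{Appendix}\label{sec:appendix}

\subsection{Notation and tools}

Let $\mathcal M$ be the linear span of $\F$. Expectations and the blocks $A,C,D$ extend linearly to $\mathcal M$. In this appendix $\bar V_j$, $j=1,\dots,k+1$, denotes the $j$th scalar component of $\bar V$ whenever it appears in a sum over $j$. A \emph{section} is a finite sum $G_u=\sum_lc_l(u)F_l$ with $F_l\in\F$ and smooth coefficients. It is \emph{null} if $\bar V(u,G_u)=0$. Derivatives are taken with the distributions held fixed, so that $A(u,G_u)=\sum_lc_l(u)A(u,F_l)$. We write $\partial_l$ for $\partial/\partial q_l$.

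Derivatives of losses are generalized functions in the sense of Schwartz. We multiply them only by smooth functions, so the product rule and the rules of exterior differentiation apply. We use two further standard facts.

\emph{Constant rank.} Take any family of smooth maps from an open set to a Euclidean space. The dimension of the span of their values is bounded and lower semicontinuous. Hence, on some nonempty open subset, finitely many members form a basis of the span at every point. A smooth map with values in the span has smooth coefficients in this basis.

\emph{Frobenius' theorem} \citep[Chapter 19]{lee2013}. Suppose that smooth vector fields span subspaces of constant dimension and that their brackets lie in the same subspaces. Then near each point there are smooth functions whose differentials span the annihilator of these subspaces. In particular, a nowhere vanishing smooth 1-form with $\omega\wedge d\omega=0$ is locally a nonzero multiple of some $dg$.

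\subsection{Proofs of Theorems}

We begin with four lemmas, all under A1--A3. The last statement of the first is Osband's principle for identification functions \citep{dfz2024}.

\begin{lemma}\label{lem:rich}
Near any $u_0\in\Theta$ there are sections $F_u$ and $E_1(u),\dots,E_{k+1}(u)$, built from the same $k+2$ distributions, such that $F_u\in\F_u$ has positive weights, $E_j(u)$ has total mass zero, and $\bar V\{u,E_j(u)\}$ is the $j$th unit vector. The kernel of $\bar V(u,\cdot)$ in $\mathcal M$ is spanned by $\F_u$, and also by the values at $u$ of the null sections
$$
P_uF=F-\sum_j\bar V_j(u,F)E_j(u),\qquad F\in\F .
$$
A linear functional $\Lambda$ on $\mathcal M$ that vanishes on $\F_u$ equals $\sum_j\Lambda\{E_j(u)\}\bar V_j(u,\cdot)$.
\end{lemma}

\begin{proof}
By A1, choose $F^0,\dots,F^{k+1}$ such that the vectors $\bar V(u_0,F^i)$ are the vertices of a simplex with the origin in its interior. The matrix with columns $(1,\bar V(u,F^i)')'$ is invertible near $u_0$. The columns of its inverse give the weights of $F_u$ and of the $E_j(u)$. The map $P_u$ projects $\mathcal M$ onto the kernel.

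Write an element of the kernel as $aF-\tilde a\tilde F$ with $a,\tilde a\ge0$ and $F,\tilde F\in\F$. Some nonnegative combination $H$ of the $F^i$ has $\bar V(u,H)=-a\bar V(u,F)=-\tilde a\bar V(u,\tilde F)$. Then $aF+H$ and $\tilde a\tilde F+H$ are multiples of members of $\F_u$, so $\F_u$ spans the kernel. The last claim follows from $\Lambda(P_uF)=0$.
\end{proof}

The next lemma is Osband's principle for a loss with no smoothness.

\begin{lemma}\label{lem:osband}
Let $\rho$ be strictly consistent on an open set $U\subset\Theta$. Then $\bar\rho(\cdot,F)$ is locally bounded for each $F\in\F$. On any open subset where the sections of Lemma \ref{lem:rich} are defined, there are 1-forms $h_1,\dots,h_{k+1}$ with generalized coefficients such that
\begin{equation}\label{eq:osband}
d\bar\rho(\cdot,F)=\sum_j\bar V_j(\cdot,F)\,h_j\qquad\text{for all }F\in\F .
\end{equation}
If $\mathcal J_j(u,G)$ is the $j$th row of the Jacobian of $\bar V(u,G)$, viewed as a 1-form, then every section satisfies
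\begin{equation}\label{eq:closed}
\sum_j\big\{\mathcal J_j(u,G_u)\wedge h_j+\bar V_j(u,G_u)\,dh_j\big\}=0 .
\end{equation}
\end{lemma}

\begin{proof}
First let $\sum_l\pi_l(u)F_l$ be a null section near $u_1\in U$ with positive weights summing to one. Put $s_l(u)=\bar\rho(u,F_l)$ and $\Phi(p)=\inf_{v\in U}p's(v)$ for $p$ in the simplex. The function $\Phi$ is concave. By A1 and the implicit function theorem, $T(\sum_lp_lF_l)\in U$ for $p$ near $\pi(u_1)$. So $\Phi$ is finite, and hence Lipschitz, near $\pi(u_1)$. The affine function $p\mapsto p's(u)$ lies above $\Phi$ and touches it at the interior point $\pi(u)$. Its value and slope there are bounded, so $s$ is bounded near $u_1$.

The function $\phi(u)=\Phi\{\pi(u)\}=\pi(u)'s(u)$ is Lipschitz near $u_1$. For fixed $u$, the function $v\mapsto\pi(v)'s(u)-\phi(v)$ is nonnegative and vanishes at $v=u$. Thus $d\phi=\sum_ls_l\,d\pi_l$ wherever $\phi$ is differentiable. By Rademacher's theorem this is also the generalized derivative of $\phi$. The product rule gives $d\phi=\sum_ls_l\,d\pi_l+\sum_l\pi_l\,ds_l$, and therefore
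$$
\sum_l\pi_l\,ds_l=0 .
$$

Any finite list of distributions, extended by $F^0,\dots,F^{k+1}$, carries a null section with positive weights near $u_1$, namely $F_u+\delta\sum_lP_uF_l$ for small $\delta>0$. This proves local boundedness for every $F$. Adding a large multiple of this section makes the weights of any null section on the list positive. Hence $\sum_lc_l\,d\bar\rho(\cdot,F_l)=0$ for every null section $\sum_lc_lF_l$.

Apply this to $P_uF$. We obtain \eqref{eq:osband}, where $h_j$ is the combination of the $d\bar\rho(\cdot,F^i)$ with the weights of $E_j(u)$. Taking the exterior derivative of \eqref{eq:osband} gives \eqref{eq:closed} for $G=F$. Multiplying by smooth coefficients and summing gives it for all sections.
\end{proof}

From now on we write $\nu=h_{k+1}$ and $b_i=h_i(\partial_e)$ for $i\le k$. The next proof adapts the order-sensitivity argument of \cite{nau1985}.

\begin{lemma}\label{lem:positive}
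In Lemma \ref{lem:osband}, $\nu(\partial_e)$ is a positive measure that is nonzero on every nonempty open set.
\end{lemma}

\begin{proof}
Work in a small box $B\times[e_-,e_+]\subset U$, and put $G^q_\pm=F_{(q,e_\pm)}$. If $T(F)=(q,e_*)$ lies in the box, then $\bar V_2(q,e,F)$ has the sign of $e-e_*$ there, because $e_*$ is its only zero and $D>0$.

Fix $q$ and $e_-<e<\tilde e<e_+$. There are weights $a,\tilde a\in(0,1)$ such that $(1-a)G_-^q+aG_+^q$ and $(1-\tilde a)G_-^q+\tilde aG_+^q$ have the values $(q,e)$ and $(q,\tilde e)$. The expectation $\bar V_2(q,e,\cdot)$ decreases in the weight, is zero at $a$, and is negative at $\tilde a$. So $a<\tilde a$. Let $\Delta_\pm=\bar\rho(q,\tilde e,G_\pm^q)-\bar\rho(q,e,G_\pm^q)$. Strict consistency gives
$$
(1-a)\Delta_-+a\Delta_+>0>(1-\tilde a)\Delta_-+\tilde a\Delta_+ ,
$$
which implies $\Delta_->0$.

Thus $\phi(q,e)=\bar\rho(q,e,G_-^q)$ is strictly increasing in $e\in(e_-,e_+)$ for each $q$. By Fubini's theorem, $\partial_e\phi$ is a positive measure that charges every open subset of the box. Since $\bar V_1(q,G_-^q)=0$, \eqref{eq:osband} gives $\partial_e\phi=\bar V_2(q,e,G_-^q)\,\nu(\partial_e)$. The factor is smooth and positive.
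\end{proof}

\begin{lemma}\label{lem:construct}
If $T$ is locally robust near $u_0$, then parts (i)--(iii) of Theorem \ref{thm:form} hold for all sufficiently small $B$ centered at $q_0$ and all sufficiently small $J$.
\end{lemma}

\begin{proof}
Use the coordinates $(q,t)$. The pair $(V_1,W)$ satisfies A1--A3 in these coordinates. By Lemma \ref{lem:rich} there are a smooth matrix $\alpha$ and a smooth vector $\beta$ with
\begin{equation}\label{eq:ab}
\nabla_q\bar W=\alpha\bar V_1+\beta\bar W\quad\text{on }\mathcal M .
\end{equation}
Let $k\ge2$ and fix $(q,t)$. By A3, some $G\in\mathcal M$ has $\bar V_1=0$, $A=0$ and $\bar W=1$ at this point. Differentiating \eqref{eq:ab} and evaluating at $G$ gives $\partial_m\partial_l\bar W=\partial_m\beta_l+\beta_l\beta_m$. Hence $\partial_m\beta_l=\partial_l\beta_m$, which is also trivially true for $k=1$. So $\beta=\nabla_q\chi(q,t)$ on a small box, for a smooth $\chi$. Replacing $W$ by $\exp(-\chi)W$ gives \eqref{eq:normal}, with a new $\alpha$.

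Let $B$ have center $q_0$, and let $3B$ be the concentric ball with three times the radius. Take $B$ and $J$ so small that \eqref{eq:normal} holds on the closure of $3B\times J$. Choose $K$ larger than $\|\alpha\|$ and $\|\int_{t_0}^t\alpha(q,s)ds\|$ there, in operator norm. For fixed $t$, the expectations of the losses in (ii) and (iii) have a $q$-gradient of the form $M(q)\bar V_1(q,F)$, where $v'M(q)v>0$ for $v\ne0$.

Suppose that $T_1(F)\in B$, and start the flow $\dot q=-\bar V_1(q,F)$ at another point of $B$. By A2, the distance to $T_1(F)$ is a strict Lyapunov function. The flow therefore stays in $3B$ and converges to $T_1(F)$. Along it, the expected loss has derivative $-\bar V_1'M\bar V_1<0$. So for each $t\in J$, both expected losses are uniquely minimized over $B$ at $T_1(F)$.

Finally, $\bar W\{T_1(F),t,F\}$ has the sign of $t-T_2^g(F)$ when the relabeled value of $T(F)$ is in $B\times J$. It equals the difference of the two minima in (ii). It is also the $t$-derivative of the expected loss in (iii) at $q=T_1(F)$.
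\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Lemma \ref{lem:construct}.

For (ii), let $\rho$ be strictly consistent on a neighborhood $U$ of $u_0$, and let $O\subset U$ be nonempty and open. It suffices to find an open subset of $O$ on which \eqref{eq:R} holds for a relabeling. We shrink $O$ freely, first so that Lemma \ref{lem:rich} applies on it.

\emph{Step 1: vector fields annihilated by $\nu$.} For a null section $G$, write $A_G,C_G,D_G$ for the blocks at $(u,G_u)$, and define $\zeta_l^G=D_G\partial_l-C_{G,l}\partial_e$ for $l\le k$. Evaluate \eqref{eq:closed} on the pair $(\partial_e,\partial_l)$. Since $\bar V_1$ does not depend on $e$, we get
\begin{equation}\label{eq:key}
\nu(\zeta_l^G)=\sum_{i\le k}b_i(A_G)_{il}.
\end{equation}
Let the index $0$ refer to the section $F_u$, for which $A_0$ is invertible. Using this section to eliminate $b$ from \eqref{eq:key} shows that $\nu$ annihilates the smooth vector fields
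$$
\xi_l^G=\zeta_l^G-\sum_{i\le k}(A_0^{-1}A_G)_{il}\,\zeta_i^0,\qquad l\le k,\quad G_u=P_uF,\quad F\in\F .
$$
Suppose that a smooth $g$ has $\partial_eg>0$ and $\xi_l^Gg=0$ for all these fields. Put
$$
\kappa'=(\zeta_1^0g,\dots,\zeta_k^0g)A_0^{-1}/\partial_eg,\qquad c=\nabla_qg/\partial_eg .
$$
Then $D_Gc'-C_G=\kappa'A_G$ for all $G=P_uF$, which is \eqref{eq:R} by Lemma \ref{lem:rich}. It remains to find such a $g$.

\emph{Step 2: brackets.} Let $k\ge2$. By A3, the vector $(0,0,1)$ lies in the span of the vectors $(\bar V_1,A,\bar V_2)(u,F)$, $F\in\F$. After shrinking $O$ to a set of constant rank, there is a section $G$ with $\bar V_1=0$, $A=0$ and $\bar V_2=1$ throughout $O$. For this section, \eqref{eq:closed} reads
$$
d\nu=-\beta\wedge\nu,\qquad\beta=\mathcal J_{k+1}(u,G_u),
$$
and $\beta$ is smooth. If $\nu$ annihilates smooth fields $\xi$ and $\tilde\xi$, then
$$
\nu([\xi,\tilde\xi])=\xi\{\nu(\tilde\xi)\}-\tilde\xi\{\nu(\xi)\}-d\nu(\xi,\tilde\xi)=\beta(\xi)\nu(\tilde\xi)-\beta(\tilde\xi)\nu(\xi)=0 .
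$$
So $\nu$ annihilates all iterated brackets of the fields $\xi_l^G$.

\emph{Step 3: integration.} Let $\mathcal D_u$ be the span at $u$ of the fields $\xi_l^G$ and, if $k\ge2$, of their iterated brackets. Shrink $O$ so that finitely many of these fields form a basis of $\mathcal D_u$ at each point. If $\partial_e\in\mathcal D_u$ throughout $O$, then $\partial_e$ is a smooth combination of the basis and $\nu(\partial_e)=0$. This contradicts Lemma \ref{lem:positive}. Hence $\partial_e\notin\mathcal D_{u_1}$ for some $u_1\in O$.

The subspaces $\mathcal D_u$ are closed under brackets. For $k\ge2$ this holds by construction, and for $k=1$ it holds because their dimension is at most one. By Frobenius' theorem, there is a smooth $g$ near $u_1$ that is annihilated by $\mathcal D$ and has $\partial_eg(u_1)\ne0$. Changing its sign if necessary proves (ii).

For (iii), suppose that $T$ is jointly elicitable near $u_0$. By (ii), \eqref{eq:R} holds locally for some relabeling on a dense open subset $U_1$ of a neighborhood of $u_0$.

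Under A4(a), finitely many null sections $G=P_uF$ make the linear map
\begin{equation}\label{eq:inj}
(\kappa,c)\mapsto(\kappa'A_G-D_Gc')_G
\end{equation}
injective at $u_0$. It then has a smooth left inverse near $u_0$. Applying this inverse to $(-C_G)_G$ gives a smooth pair $(\kappa,c)$, which is the only possible solution of \eqref{eq:R}. For each $F$, this pair satisfies the equation for $P_uF$ on $U_1$, and hence near $u_0$ by continuity. The smooth form $\omega=de+c'dq$ is locally a multiple of some $dg$ on $U_1$. So $\omega\wedge d\omega=0$ near $u_0$, again by continuity. Frobenius' theorem gives a relabeling near $u_0$ with $\nabla_qg/\partial_eg=c$.

Under A4(b), we have $Dc'=c'D_0A_0^{-1}A$ on $\F_u$. For $u\in U_1$, \eqref{eq:R} therefore shows that $CA^{-1}$ is constant on $\F_u$, so that $C_G=C_0A_0^{-1}A_G$ for every $G=P_uF$. By continuity this holds near $u_0$. It is \eqref{eq:R} with $g=e$ and $\kappa'=-C_0A_0^{-1}$.
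\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:form}]
Only (iv) remains. Work with $(V_1,W)$ in the coordinates $(q,t)$. This multiplies $D$ on $\F_u$ by a positive function of $u$, so A4(a) is preserved. Take the box small enough that Lemma \ref{lem:rich} applies and \eqref{eq:inj} has a smooth left inverse on it.

By \eqref{eq:normal}, $C_G=0$ for null sections. So \eqref{eq:key} becomes $D_G\nu(\partial_l)=\sum_ib_i(A_G)_{il}$, and the left inverse gives $\nu(\partial_l)=0$ and $b=0$. With $\sigma=\nu(\partial_t)$, \eqref{eq:osband} reduces to
$$
\partial_t\bar\rho=\bar W\sigma,\qquad\partial_l\bar\rho=\sum_{i\le k}(\bar V_1)_i\,h_i(\partial_l).
$$
Equating mixed derivatives gives
$$
\bar W\,\partial_l\sigma+(\alpha\bar V_1)_l\,\sigma=\sum_{i\le k}(\bar V_1)_i\,\partial_th_i(\partial_l).
$$
This identity is linear in $F$, so it holds for the section $E_{k+1}$, where $\bar V_1=0$ and $\bar W=1$. Thus $\nabla_q\sigma=0$. By Lemma \ref{lem:positive}, $\sigma=dq\otimes\mu(dt)$ for a positive Radon measure $\mu$ with full support. The difference between $\bar\rho$ and the integral in \eqref{eq:all} has zero generalized $t$-derivative. It is therefore almost everywhere a function of $q$.
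\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
The expectations of the two displayed functions have $q$-gradients $-\partial_qH\cdot\bar V_1$ and $\nabla_q^2H\cdot\bar V_1$. So both forms are locally robust, and Theorem \ref{thm:main}(i) applies.

Conversely, Theorems \ref{thm:main}(iii) and \ref{thm:form}(i) give \eqref{eq:normal}. In case (i), multiply $\alpha$ by a smooth cutoff that equals one near the point, and let $H(q,t)=-\int_{-\infty}^q\alpha(s,t)ds$. This function is smooth and bounded.

In case (ii), $\alpha(q,t)\{q-E_Fm(Y)\}$ is a gradient in $q$, and by A1 the means $E_Fm(Y)$ fill an open set. Symmetry of its derivative gives $\partial_j\alpha_{li}=\partial_l\alpha_{ji}$ and $\alpha=\alpha'$. So $\alpha=\nabla_q^2H$ on the box, for a smooth $H$.

In both cases, subtract from $W$ the displayed function with $\gamma=0$. The expectation of the difference does not depend on $q$. Let $\gamma$ be this difference at $q=q_0$.
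\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Suppose that a strictly consistent loss exists. Theorem \ref{thm:main}(iii) and Lemma \ref{lem:rich} show that, for each $q\in\mathcal I$, the functional $\partial_q\bar\varphi(q,\cdot)$ lies in the span of $1$, $\bar V_1$, $\bar\varphi$ and $A$. The first three are linearly independent by A1.

By Lemma \ref{lem:rich}, A4(a) says that $A$ is outside their span at $q$, and A4(b) says that it is inside their span near $q$. These are disjoint open conditions, so one of them holds on all of $\mathcal I$. Drop $A$ from the list in the second case. The coefficients are then unique. They are also smooth, since locally they can be found by evaluation at finitely many distributions. Hence
$$
\partial_q\bar\varphi=a_0+a_1\bar V_1+a_2\bar\varphi+a_3A
$$
with smooth $a_j$ on $\mathcal I$. Put $\lambda=\exp(-\int a_2)$, $\delta=-\int\lambda a_0$ and $\kappa=-\lambda a_3$. Direct differentiation gives $\partial_q\bar\psi=(\lambda a_1+\partial_q\kappa)\bar V_1$, which vanishes at $q=T_1(F)$.

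Conversely, suppose that $\partial_q\bar\psi(q,F)=0$ whenever $T_1(F)=q$. The proof of Lemma \ref{lem:rich}, applied to $V_1$ alone, gives $\partial_q\bar\psi=\alpha(q)\bar V_1$ with $\alpha$ smooth. The expectation of \eqref{eq:globalloss} has $q$-derivative $\{w(q)-G_2(t)\alpha(q)\}\bar V_1(q,F)$. By A2 this has the sign of $q-T_1(F)$, for every $t$. At $q=T_1(F)$, the $t$-derivative is a positive multiple of $t-\bar\psi(q,F)=t-\lambda(q)T_2(F)-\delta(q)$. The loss is therefore strictly consistent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(i) Let $\Delta_i=W\{Y_i,\hat q(X_i),X_i'\theta_n\}-W\{Y_i,q_*(X_i),X_i'\theta_n\}$, and condition on $\hat q$. On $B$ we have $\|\bar V_1(q,F_x)\|\le N\|q-q_*(x)\|$. Integrating \eqref{eq:normal} along a segment gives
$$
|E(\Delta_i\mid X_i)|\le\tfrac12N\sup\|\alpha\|\cdot\|\hat q(X_i)-q_*(X_i)\|^2 .
$$
So $n^{-1/2}\sum_iX_i\Delta_i$ has conditional mean $o_p(1)$. Its conditional variance is at most a constant times $\int\|\hat q-q_*\|dP_X=o_p(1)$. This proves the expansion.

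At $\theta_0$, the terms of $S_n(\theta_0,q_*)$ are i.i.d.\ with mean zero, so the central limit theorem applies. Since $n^{-1}\sum_i\Delta_i^2=o_p(1)$, the Cauchy--Schwarz inequality and the law of large numbers show that $\hat\Sigma_n$ is consistent.

(ii) Change coordinates so that $g=e$. Suppose that $CA^{-1}$ were constant on $\F_u$ for each $u$ near $u_0$. Then \eqref{eq:R} would hold with $c=0$ and $\kappa'=-C_0A_0^{-1}$, and Theorem \ref{thm:main}(i) would give a joint loss. So arbitrarily close to $u_0$ there are $u_1=(q_1,t_1)$, distributions $F,\tilde F\in\F_{u_1}$ and a vector $v\in\R^k$ with
$$
\Gamma=(C_FA_F^{-1}-C_{\tilde F}A_{\tilde F}^{-1})v\ne0 .
$$
After mixing both distributions with a small amount of $F_{u_1}$, we may assume that they give positive weight to $F^0,\dots,F^{k+1}$. For small $s$, define
$$
u_s=u_1+s(A_F^{-1}v,0),\quad\tilde u_s=u_1-s(A_{\tilde F}^{-1}v,0),\quad
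G_s=P_{u_s}F,\quad\tilde G_s=P_{\tilde u_s}\tilde F .
$$
Both $G_s$ and $\tilde G_s$ lie in a fixed finite convex hull $\F_0\subset\F$, and their values under $T$ are $u_s$ and $\tilde u_s$. Taylor expansion gives
$$
\bar V(u_1,G_s)=-s(v,C_FA_F^{-1}v)+O(s^2),\qquad
\bar V(u_1,\tilde G_s)=s(v,C_{\tilde F}A_{\tilde F}^{-1}v)+O(s^2).
$$
Thus $H_s=(G_s+\tilde G_s)/2$ has $\bar V(u_1,H_s)=(0,-s\Gamma/2)+O(s^2)$. By the implicit function theorem,
$$
T_1(H_s)=q_1+O(s^2),\qquad T_2(H_s)=t_1+\frac{s\Gamma}{2D(u_1,H_0)}+O(s^2).
$$
Let $s$ be a small fixed multiple of $\epsilon$, and put $t_\epsilon=T_2(H_s)$. The law with $F_x=H_s$ for all $x$ belongs to $\mathcal P_\epsilon(t_\epsilon)$.

Now divide $[0,1]$ into $m$ equal cells, and assign $G_s$ or $\tilde G_s$ to each cell by independent fair coins. Every resulting law belongs to $\mathcal P_\epsilon(t_1)$. If the $X_i$ fall in distinct cells, then after averaging over the coins the $Y_i$ are independent with law $H_s$. The averaged law of the sample is therefore within total variation distance $n^2/m$ of its law under the alternative. The two worst-case errors of any test sum to at least $1-n^2/m$. Let $m\to\infty$.
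\end{proof}

\end{document}
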